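# Dispensable principal minors and sign-invariant K-matrices

Claude

*Autonomous unpublished manuscript*

A real $n\times n$ matrix $M$ is a K-matrix (or $Q_0$-matrix) if every feasible linear complementarity problem with matrix $M$ is solvable. It is sufficient that all principal minors, including the empty minor 1, have the same strict sign. We determine which minors can be omitted from this condition. For $n\ge4$, a family of index sets can be omitted exactly when it is a single-error-correcting code, and some matrices satisfying the weakened condition have at least $2^n/(2n+2)$ negative principal minors. The proof rests on a finite characterization, valid in every dimension and without nondegeneracy assumptions, of the matrices $M$ for which $DMD$ is a K-matrix for every diagonal $\pm1$ matrix $D$.

*Key words:* Linear complementarity problem, K-matrix, $Q_0$-matrix, principal minor, N-matrix, row sufficient matrix, error-correcting code.

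## 1. Introduction

Write $E^n$ for Euclidean $n$-space, $E^{n\times n}$ for the real $n\times n$ matrices, and $[n]=\{1,\dots,n\}$. Column $j$ of $M$ is $M_j$, and $e$ is a vector of ones. Inequalities between vectors or matrices are entrywise. For $\alpha\subset[n]$ put $p_\alpha=\det M_{\alpha\alpha}$, with $p_\emptyset=1$. The *distance* between two index sets is the size of their symmetric difference $\alpha\triangle\beta$.

The linear complementarity problem $(q,M)$ asks for $w,z\in E^n$ with
$$w-Mz=q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0.$$
It is *feasible* if all conditions but the last can be met. The vectors $a_j=I_j$ and $b_j=-M_j$ form the $j$th pair of *generators*. Choosing one generator from each pair gives a *complementary cone*, and $(q,M)$ is solvable exactly when $q$ is covered by such a cone. If feasibility always implies solvability, $M$ is a *K-matrix*. It is *completely K* if this holds for all its principal submatrices, and a *Q-matrix* if every $q$ is covered.

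Fredricksen, Watson and Murty [7, Theorems 1, 2, 5] proved that a $2\times2$ matrix is K iff $I_1-M_1$ and $I_2-M_2$ are covered, and that each of the conditions $\det M>0$ and $M_{11}M_{22}>0$ is sufficient. They gave $3\times3$ counterexamples to all three statements, and reported finding no further pattern in the signs of the minors.

Their two sufficient conditions have a common form. The first requires $p_\emptyset$ and $p_{\{1,2\}}$ to have the same sign, and the second requires this of $p_{\{1\}}$ and $p_{\{2\}}$. Each ignores the remaining minors altogether. We ask which minors can be ignored in dimension $n$.

**Definition.** A family $\mathcal C$ of subsets of $[n]$ is *dispensable* if every $M\in E^{n\times n}$ whose minors $p_\alpha$, $\alpha\notin\mathcal C$, are all positive or all negative is a K-matrix.

The empty family is dispensable by the P-matrix theorem of Samelson, Thrall and Wesler [20]. The closest further results known to us allow one or two exceptional minors. Cottle and Stone [4] treated matrices with one zero principal minor and all others positive. For N-matrices, studied by Kojima and Saigal [9] and Parthasarathy and Ravindran [19], only $p_\emptyset$ is positive. For the almost N-matrices of Olech, Parthasarathy and Ravindran [18], only $p_\emptyset$ and $p_{[n]}$ are positive. In a different direction, Mohan, Parthasarathy and Sridhar [12] and Sridhar [21] studied matrices whose minors change sign at a fixed order.

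Doverspike and Lemke [6] related the K-property to the faces of the feasible cone and to signs of minors, but Morris [14] showed that signs of minors do not characterize Q-matrices. For finite tests of the Q-property see [5, 16] and, in dimension three, [8].

We prove that for $n\ge4$ a family is dispensable iff its members are at mutual distance at least three. To do so we use *signature matrices*, that is, matrices $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_j=\pm1$. Since $M$ and $DMD$ have the same principal minors, a sufficient condition on these minors can only recognize matrices of the following kind.

**Definition.** $M$ is a *$K^\pm$-matrix* if $DMD$ is a K-matrix for every signature matrix $D$.

Section 2 shows that the two-dimensional test vectors of [7], applied to every $DMD$, characterize $K^\pm$-matrices in all dimensions. Section 3 gives a sufficient condition on principal minors, proves it necessary for generic matrices, and counts solutions when the condition holds and no principal minor vanishes. Section 4 determines the dispensable families and constructs examples with exponentially many negative minors.

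## 2. Sign-change theorems

Multiplication by $D$ carries the generators of $DMD$ to $d_ja_j$ and $d_jb_j$. Thus passing to $DMD$ amounts to reversing both generators in some of the pairs. Put
$$R_D=\{y\mid d_jy^Ta_j\ge0,\ d_jy^Tb_j\ge0\text{ for all }j\},\qquad R=\bigcup_D R_D.$$
Each $R_D$ is a pointed cone, and $R_I$ is dual to the cone of feasible $q$. A vector $y$ lies in $R$ iff $(y^Ta_j)(y^Tb_j)\ge0$ for all $j$.

**Definition.** An *obstruction* at index $i$ consists of two vectors $y,y'$ in the same cone $R_D$ with
$$y^Ta_i\ne0,\quad y^Tb_i=0,\qquad y'^Ta_i=0,\quad y'^Tb_i\ne0.$$

**Theorem 1.** *For $M\in E^{n\times n}$ the following are equivalent.*

(a) *$M$ is a $K^\pm$-matrix.*

(b) *For every signature matrix $D$ and every $i$, the vector $I_i-(DMD)_i$ is covered by the complementary cones of $DMD$.*

(c) *$M$ has no obstruction.*

Two lemmas are needed. For $J\subset[n]$, let $D_J$ be the signature matrix that is negative exactly on $J$, and put
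$$Y_J=\{y\mid y^Ta_j,\,y^Tb_j<0\ (j\in J);\ \ y^Ta_j,\,y^Tb_j\ge0\ (j\notin J)\}\subset R_{D_J}.$$
Let $C_J$ be the cone generated by the $a_j,b_j$ with $j\notin J$. The dual of a cone $C$ is $C^*=\{y\mid y^Tc\ge0\text{ for all }c\in C\}$.

We use Motzkin's alternative in the following form. For a polyhedral cone $C$ and vectors $s_1,\dots,s_m$, either some $y\in C^*$ has all $y^Ts_k<0$, or $\sum\lambda_ks_k\in C$ for some $\lambda\ge0$, $\lambda\ne0$.

**Lemma 1.** *Suppose $M$ has no obstruction, $J\ne\emptyset$ and $Y_J\ne\emptyset$. Then the generators of each pair $j\in J$ can be named $g_j,h_j$ so that, for every $l\in J$,*
$$h_l+c_l=\sum_{j\in J}\lambda_{lj}g_j,\tag{1}$$
*where $c_l\in C_J$ and the coefficients $\lambda_{lj}$ are nonnegative and not all zero.*

**Proof.** Since there is no obstruction, the names can be chosen so that
$$y\in R_{D_J},\ \ y^Th_j=0\quad\Longrightarrow\quad y^Tg_j=0.\tag{2}$$
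Fix $y^0\in Y_J$. Let $y\in C_J^*$ satisfy $y^Tg_j<0$ for all $j\in J$. We claim that $y\in Y_J$. Otherwise, the segment from $y^0$ to $y$ has a first point orthogonal to some $h_j$, $j\in J$. That point lies in $R_{D_J}$ and has negative product with $g_j$, contrary to (2).

Hence no $y\in C_J^*$ has $y^Th_l\ge0$ and all $y^Tg_j<0$. Motzkin's alternative gives $\sum_j\lambda_{lj}g_j=\tau h_l+c_l$ with $\tau\ge0$. Multiplying by $y^0$ shows that $\tau>0$, and we divide by $\tau$. $\square$

Fix a feasible $q$, and let
$$F=\{(w,z)\ge0\mid w-Mz=q\},\qquad B_J=\{(w,z)\in F\mid w_jz_j=0\text{ for some }j\in J\}.$$
For unions $X,B$ of faces of $F$, write $H_k(X|B)$ for the relative homology group $H_k(X,X\cap B)$. It is zero for $k<0$. The polyhedron $F$ has a locally finite triangulation in which all faces are subcomplexes. For any further union of faces $A$, excision and the sequence of a triple therefore give an exact sequence
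$$H_k(X|B)\to H_k(X|A\cup B)\to H_{k-1}(X\cap A|B)\to H_{k-1}(X|B).\tag{3}$$

**Lemma 2.** *If $M$ has no obstruction and $J\neq\emptyset$, then $H_k(F|B_J)=0$ for $k<|J|$.*

**Proof.** We first describe a deformation. Let $S$ be a subset of the $2n$ coordinates, and let $B$ consist of the points of $F$ at which some coordinate in $S$ vanishes. Suppose $r$ is a null vector of $(I\mid-M)$ with $r_S\le0$, $r_S\ne0$ and all other coordinates nonnegative. Let $X$ be obtained from $F$ by setting to zero some coordinates, possibly none, at which $r$ vanishes. Put
$$\theta(x)=\min\{x_c/(-r_c)\mid r_c<0\}.$$
The maps $x\mapsto x+s\theta(x)r$, $0\le s\le1$, preserve $X$ and $X\cap B$, and the last of them sends $X$ into $B$. So $H_k(X|B)=0$ for all $k$. We call this *sliding along $r$*.

*Case 1. $Y_J=\emptyset$.* Motzkin's alternative gives a null vector whose coordinates with index in $J$ are nonpositive and not all zero, and whose other coordinates are nonnegative. Sliding along it gives $H_k(F|B_J)=0$ for all $k$.

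*Case 2. $Y_J\ne\emptyset$.* Assume $J=\{1,\dots,m\}$. Let $u_j,v_j$ be the variables multiplying the generators $g_j,h_j$ of Lemma 1. Relation (1) gives a null vector $r^l$ with $u_j=-\lambda_{lj}$, $v_j=\delta_{lj}$, and all other coordinates nonnegative. For $0\le l\le m$ define subsets of $F$ by
$$F_l=\{v_1=\dots=v_l=0\},\qquad B^l=\bigcup_{j\le m}\{u_j=0\}\cup\bigcup_{l<j\le m}\{v_j=0\}.$$
Then $F_0=F$ and $B^0=B_J$. Sliding along $r^l$ gives $H_k(F_{l-1}|B^l)=0$ for all $k$. By (3) with $A=\{v_l=0\}$, the group $H_k(F_{l-1}|B^{l-1})$ therefore embeds in $H_{k-1}(F_l|B^l)$. Consequently $H_k(F|B_J)$ embeds in $H_{k-m}(F_m|B^m)$, which is zero for $k<m$. $\square$

**Proof of Theorem 1.** The vectors in (b) are feasible, so (a) implies (b).

Suppose $y,y'\in R_D$ form an obstruction at $i$. Obtain $D'$ from $D$ by reversing $d_i$. After multiplication by $D'$, the problem in (b) for $D'$ and $i$ becomes
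$$-d_i(a_i+b_i)=-d_i(w_ia_i+z_ib_i)+\sum_{j\ne i}d_j(w_ja_j+z_jb_j),\qquad w,z\ge0.$$
Multiplying by $y$ gives $w_i\ge1$, and multiplying by $y'$ gives $z_i\ge1$. No solution is complementary, so (b) implies (c).

Assume (c). This condition is unchanged on passing to $DMD$, so it suffices to solve $(q,M)$ when $F\ne\emptyset$. We use an induction of the kind found in topological Helly theorems; compare Montejano [13]. Let
$$Z_l=\{(w,z)\in F\mid w_jz_j=0\text{ for all }j\le l\}.$$
We claim that $H_k(Z_l|B_J)=0$ whenever $\emptyset\ne J\subset\{l+1,\dots,n\}$ and $k<|J|$. For $l=0$ this is Lemma 2. For $l>0$, (3) gives the exact sequence
$$H_{k+1}(Z_{l-1}|B_{J\cup\{l\}})\to H_k(Z_l|B_J)\to H_k(Z_{l-1}|B_J),$$
whose outer terms vanish by induction.

In particular, $H_0(Z_{l-1},Z_l)=H_0(Z_{l-1}|B_{\{l\}})=0$. Thus $Z_{l-1}\ne\emptyset$ implies $Z_l\ne\emptyset$, and the solution set $Z_n$ is nonempty. $\square$

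A matrix is *row sufficient* if $(y^Ta_j)(y^Tb_j)=0$ for all $y\in R$ and all $j$. Cottle, Pang and Venkateswaran [3] proved that such matrices are K-matrices. Theorem 1 supplies a converse.

**Theorem 2.** *A matrix with nonnegative principal minors is a $K^\pm$-matrix iff it is row sufficient.*

**Proof.** If $y,y'$ form an obstruction, then $y+y'$ violates row sufficiency.

Conversely, let $M$ be $K^\pm$, and suppose $y\in R_D$ has $(y^Ta_i)(y^Tb_i)\ne0$. We may take $D=I$. Write $y$ as a sum of extreme vectors of $R_I$. Some summand is not orthogonal to $a_i$, and some summand is not orthogonal to $b_i$. As there is no obstruction, one summand has both properties. So we may assume that $y$ is extreme.

Then $y^\perp$ contains a facet of the feasible cone, and this facet is covered by complementary cones. Hence some $n-1$ generators, one from each pair $j\ne i$, form a basis of $y^\perp$. Since $a_i$ and $b_i$ lie strictly on the same side of $y^\perp$, the two principal minors obtained by completing this selection have opposite strict signs. This is a contradiction. $\square$

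**Counterexample to Theorem 1 with "completely K" in place of "K".** Let
$$M=\begin{bmatrix}-1&0&0&0\\1&0&0&1\\-1&0&0&-1\\0&-1&1&1\end{bmatrix}.$$
Here $\sum_{j=2}^4(y^Ta_j)(y^Tb_j)=-y_4^2$. So $R$ is orthogonal to $b_2,b_3,a_4$, which excludes obstructions at 2, 3 and 4. On $R$ we also have $y^Tb_1-y^Ta_1=y^Tb_4$. This cannot take both signs on one cone $R_D$, which excludes an obstruction at 1. Thus $M$ is $K^\pm$. For its leading $3\times3$ submatrix and $q=(3,-1,2)^T$, however, feasibility means $1\le z_1\le2$, and then $w_1z_1>0$.

## 3. Principal minor theorems

Let $G_\alpha$ have $j$th column $b_j$ for $j\in\alpha$ and $a_j$ otherwise, so that $\det G_\alpha=(-1)^{|\alpha|}p_\alpha$. Write $\bar\alpha=[n]\setminus\alpha$. If $p_\alpha\ne0$, the *principal pivot transform* of $M$ on $\alpha$ is $M^\alpha=-G_\alpha^{-1}G_{\bar\alpha}$.

We use the following standard facts [2]. The matrix $M^\alpha$ is K iff $M$ is, and
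$$p_\beta(M^\alpha)=p_{\alpha\triangle\beta}/p_\alpha,\qquad (DMD)^\alpha=DM^\alpha D,\qquad (M_{\gamma\gamma})^\alpha=(M^\alpha)_{\gamma\gamma}\quad(\alpha\subset\gamma).\tag{4}$$

**Definition.** The set $\alpha$ is *enclosing* if $p_\alpha\ne0$ and $DM^\alpha D<0$ for some signature matrix $D$.

Geometrically, after some pairs are reversed, the complementary cone indexed by $\alpha$ contains the other $n$ generators in its interior. The next lemma is the sign argument familiar from N-matrices [19].

**Lemma 3.** *Let $p_\alpha\ne0$ and $\pi_\beta=p_{\alpha\triangle\beta}/p_\alpha$. Then $\alpha$ is enclosing iff the following hold, the indices in each inequality being distinct:*
$$\pi_i<0,\qquad \pi_i\pi_j-\pi_{ij}>0,\qquad \pi_{ijk}+2\pi_i\pi_j\pi_k-\pi_i\pi_{jk}-\pi_j\pi_{ik}-\pi_k\pi_{ij}<0.\tag{5}$$

**Proof.** With $N=M^\alpha$, the three expressions equal
$$N_{ii},\qquad N_{ij}N_{ji},\qquad N_{ij}N_{jk}N_{ki}+N_{ji}N_{kj}N_{ik}.$$
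They are the same for $DND$, which proves necessity. Conversely, the first two inequalities make $\sigma_{ij}=-\operatorname{sgn}N_{ij}$ a symmetric $\pm1$ array with $\sigma_{ii}=1$. The third then says that $\sigma_{ij}\sigma_{jk}\sigma_{ki}=1$. Taking $d_j=\sigma_{1j}$ gives $DND<0$. $\square$

By Lemma 3, the following condition depends only on the principal minors.

**(E)** There is $\varepsilon\in\{1,-1\}$ such that every $\alpha$ with $\varepsilon p_\alpha<0$ is enclosing, and every $\alpha$ with $p_\alpha=0$ has $\varepsilon p_{\alpha\triangle\{j\}}>0$ for all $j$.

**Theorem 3.** *If $M$ satisfies* (E), *then $M$ and all its principal submatrices are $K^\pm$-matrices. The set of $q$ for which $(q,M)$ is solvable is $E^n$, a closed half-space, or a single complementary cone.*

**Proof.** For a set closed under positive scaling, a hat denotes the image of its nonzero vectors in real projective space. Let $\varepsilon p_\alpha\le0$, and let $g_j,h_j$ be the columns of $G_\alpha,G_{\bar\alpha}$. We construct a closed set $W_\alpha=-W_\alpha\subset R$ with three properties:

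(i) Every nonzero $y\in W_\alpha$ has $y^Th_j\ne0$ for all $j$.

(ii) Every vector orthogonal to $n-1$ of the $g_j$ belongs to $W_\alpha$.

(iii) $\widehat W_\alpha$ is open and closed in $\widehat R$.

*Case 1. $p_\alpha\ne0$.* Choose $D$ with $DM^\alpha D<0$. Each $d_jh_j$ is a strictly positive combination of the basis vectors $d_kg_k$. Hence
$$R_D=\{y\mid d_jy^Tg_j\ge0\text{ for all }j\},\qquad d_jy^Th_j>0\ \text{ on }R_D\setminus\{0\}.\tag{6}$$
Put $W_\alpha=R_D\cup(-R_D)$. Then (i) and (ii) hold. Near a nonzero point of $R_D$ all $d_jy^Th_j$ remain positive, so $y\in R$ forces $y\in R_D$. This gives (iii).

*Case 2. $p_\alpha=0$.* All the matrices $G_{\alpha\triangle\{j\}}$ are nonsingular. The left null space of $G_\alpha$ is therefore a line $W_\alpha$ satisfying (i) and (ii). For $y\in R$ near a nonzero point of this line, the numbers $s_j=y^Tg_j/y^Th_j$ are small and nonnegative. The matrix with columns $g_j-s_jh_j$ is singular, and expanding its determinant gives
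$$0=\varepsilon\sum_\beta p_{\alpha\triangle\beta}\prod_{j\in\beta}s_j=\sum_j\varepsilon p_{\alpha\triangle\{j\}}s_j+O(\|s\|^2).$$
Thus $s=0$ and $y\in W_\alpha$. This gives (iii).

We next show that these sets cover $R$. For $t\in[0,1]^n$ let $A(t)$ have columns $(1-t_j)a_j-t_jb_j$. Then $y\in R$ iff $y^TA(t)=0$ for some $t$. The function $f(t)=\det A(t)$ is affine in each variable and equals $p_\alpha$ at the vertex of the cube indexed by $\alpha$.

Take $y\ne0$ with $y^TA(t)=0$. If two coordinates of $t$ lie strictly between 0 and 1, fix the others. The zero set of $f$ in the resulting plane is the whole plane, a line, two lines or a hyperbola. So $t$ can be moved within it until one of the two coordinates reaches 0 or 1. Repetition gives a path of zeros of $f$ from $t$ to a point $t^*$ on an edge of the cube. Some endpoint $\alpha$ of this edge has $\varepsilon p_\alpha\le0$. By (ii), the left null vectors of $A(t^*)$ belong to $W_\alpha$.

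Consider the pairs $(t',\widehat x)$ with $t'$ on this path, $x\neq0$ and $x^TA(t')=0$. They form a compact set that projects onto the path with connected fibres, so this set is connected. Its image in $\widehat R$ contains $\widehat y$ and meets $\widehat W_\alpha$. By (iii), $y\in W_\alpha$.

Each $\widehat R_D$ is connected, so every nonzero cone $R_D$ lies in a single $W_\alpha$. Property (i) now excludes obstructions, and $M$ is $K^\pm$ by Theorem 1. By (4), principal submatrices inherit (E).

Finally, the solvable $q$ form the dual of $R_I$. If $R_I=\{0\}$, this is $E^n$. Otherwise $R_I\subset W_\alpha$ for some $\alpha$. In Case 2, $R_I$ is a ray and its dual is a half-space. In Case 1, (6) forces $D=\pm I$, and the dual of $R_I$ is generated by the columns of $G_\alpha$. $\square$

Call $M$ *generic* if no principal minor vanishes and no $M^\alpha$ has a zero entry. These conditions exclude the zeros of finitely many nonzero polynomials, so generic matrices form an open dense set.

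**Theorem 4.** *Let $n\ge2$ and let $M$ be generic. The following are equivalent.*

(a) *Every real matrix with the same principal minors as $M$ is a K-matrix.*

(b) *$M$ is a $K^\pm$-matrix.*

(c) *For some $\varepsilon=\pm1$, the inequalities* (5) *hold at every $\alpha$ with $\varepsilon p_\alpha<0$.*

**Proof.** Clearly (a) implies (b). By Lemma 3 and Theorem 3, (c) implies (a).

Assume (b), and let $p_\alpha p_{\alpha\triangle\{i\}}<0$. We show that one of these two sets is enclosing. Let $g_j,h_j$ be the columns of $G_\alpha,G_{\bar\alpha}$, and define $y$ by $y^Tg_j=\delta_{ij}$. Then $y^Th_j=-M^\alpha_{ij}\ne0$ for all $j$, and $y^Th_i>0$. Put $d_j=\operatorname{sgn}y^Th_j$. We have $y\in R_D$, and a small perturbation of $y$ satisfies all the inequalities defining $R_D$ strictly.

Passing to $DMD$, we may assume $D=I$. Then $Y_{[n]}\ne\emptyset$. Lemma 1 with $J=[n]$ gives a matrix $G_\beta$ whose columns generate a cone containing all $2n$ generators. Hence $p_\beta\ne0$ and $M^\beta\le0$, and genericity gives $M^\beta<0$. By (6), no column of $G_{\bar\beta}$ is orthogonal to $y$. So the enclosing set $\beta$ is $\alpha$ or $\alpha\triangle\{i\}$.

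Conversely, if $\alpha$ is enclosing, then $p_\alpha p_{\alpha\triangle\{i\}}<0$ for every $i$. Moreover, $\alpha\triangle\{i\}$ is not enclosing. Indeed, for $N=M^\alpha$ and $j\ne i$, a pivot on $N_{ii}$ replaces $N_{ij},N_{ji}$ by $-N_{ij}/N_{ii}$ and $N_{ji}/N_{ii}$, whose product is negative.

Thus the minors at the ends of an edge of the cube differ in sign iff exactly one end is enclosing. Reversing the signs at all enclosing sets therefore leaves a constant sign $\varepsilon$, which proves (c). $\square$

The next theorem extends the solution counts for N-matrices and almost N-matrices in [9, 12].

**Theorem 5.** *Let $n\ge2$, and let $M$ satisfy* (E) *with no zero principal minor. Let $\mathcal P$ be the set of pairs $(\alpha,J)$ with $\varepsilon p_\alpha<0$, $J\ne\emptyset$ and $D_JM^\alpha D_J<0$. For every feasible $q$, the number of solutions of $(q,M)$ is*
$$1+\#\{(\alpha,J)\in\mathcal P\mid G_\alpha^{-1}q\ge0,\ (G_\alpha^{-1}q)_J>0\}.$$

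**Proof.** Let $V$ range over the selections of at most one generator from each pair, and let $C(V)$ be the cone generated by $V$. Each selection is linearly independent, so the indicator $\mathbf 1(q\in C(V))$ counts the solutions supported in $V$. The total number of solutions is
$$\sum_V(-1)^{n-|V|}\mathbf 1(q\in C(V)),$$
because a solution with $k$ positive coordinates receives weight $(1+1-1)^{n-k}=1$.

A linear identity among indicator functions of polyhedral cones remains true when every cone is replaced by its dual [1, Chapter IV, §1]. Dualizing our sum gives
$$\prod_j\big(\mathbf 1(y^Ta_j\ge0)+\mathbf 1(y^Tb_j\ge0)-1\big)=\sum_J(-1)^{|J|}\mathbf 1(y\in Y_J).$$
We now dualize back, term by term. The term $J=\emptyset$ gives the indicator of the feasible cone.

If $J\ne\emptyset$ and $Y_J\ne\emptyset$, then $R_{D_J}$ lies in some $W_\alpha$, and (6) shows that $(\alpha,J)\in\mathcal P$. This $\alpha$ is unique. Indeed, since $n\ge2$, the columns of $G_\alpha$ are precisely the generators orthogonal to some nonzero vector of $R_{D_J}$.

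Conversely, let $(\alpha,J)\in\mathcal P$, and let $g_j$ be the columns of $G_\alpha$. By (6), $Y_J$ is the nonempty set given by $y^Tg_j<0$ on $J$ and $y^Tg_j\ge0$ elsewhere. Hence
$$(-1)^{|J|}\mathbf 1(y\in Y_J)=\sum_{L\subset J}(-1)^{|L|}\mathbf 1(y^Tg_j\ge0\text{ for all }j\notin L).$$
With $x=G_\alpha^{-1}q$, the dual of this sum is
$$\sum_{L\subset J}(-1)^{|L|}\mathbf 1(x\ge0,\ x_L=0)=\mathbf 1(x\ge0,\ x_J>0).\qquad\square$$

## 4. Dispensable families

**Theorem 6.** *Put $\delta_2=2$, $\delta_3=4$, and $\delta_n=3$ for $n\ge4$. For $n\ge2$, a family $\mathcal C$ of subsets of $[n]$ is dispensable iff any two distinct members are at distance at least $\delta_n$.*

*If $n\ge3$ and $\mathcal C$ is dispensable, then every matrix whose principal minors outside $\mathcal C$ have one strict sign satisfies* (E). *In particular, it is completely K.*

**Proof.** For $n=2$, sufficiency is the statement that $\det M>0$ or $M_{11}M_{22}>0$ implies K [7, Theorems 2 and 5].

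Let $n\ge3$, assume the distance condition, and let $\varepsilon p_\beta>0$ for all $\beta\notin\mathcal C$. If $\varepsilon p_\alpha\le0$, then $\alpha\in\mathcal C$, so the sets at distance one or two from $\alpha$ lie outside $\mathcal C$. This verifies (E) at $\alpha$ when $p_\alpha=0$.

When $p_\alpha\ne0$, all $\pi_i$ and $\pi_{ij}$ in Lemma 3 are negative, so the first two inequalities of (5) hold. Call a triple *exceptional* if $\alpha\triangle\{i,j,k\}\in\mathcal C$. For any other triple, every term in the third expression of (5) is negative. In the notation of the proof of Lemma 3, this gives $\sigma_{ij}\sigma_{jk}\sigma_{ki}=1$.

For $n=3$ there is no exceptional triple. For $n\ge4$, extend an exceptional triple to a set of four indices. The other three triples in this set are at distance two from it, so they are not exceptional. The product of the four triple signs is 1, since each $\sigma_{ij}$ occurs twice. Hence the exceptional triple also has sign 1, and $\alpha$ is enclosing. Thus (E) holds and Theorem 3 applies.

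For necessity, let $\alpha,\beta\in\mathcal C$ be at distance $k$, where $1\le k<\delta_n$. We may assume $\alpha\triangle\beta=[k]$. It suffices to find a matrix $M$ that is not $K^\pm$ and has
$$p_\emptyset>0,\quad p_{[k]}>0,\qquad p_\gamma<0\text{ for all other }\gamma.\tag{7}$$
For then, by (4), some $DM^\alpha D$ is not K, although its minors outside $\{\alpha,\beta\}$ have one strict sign.

In the first two cases we take
$$M=\begin{bmatrix}B&0\\0&0\end{bmatrix}-ee^T,$$
where $B$ has order $n-1$ and positive principal minors. For nonempty $\gamma\subset[n-1]$ put $\phi(\gamma)=e^TB_{\gamma\gamma}^{-1}e$. Then $p_{\{n\}}=-1$ and
$$p_{\gamma\cup\{n\}}=-\det B_{\gamma\gamma},\qquad p_\gamma=(1-\phi(\gamma))\det B_{\gamma\gamma}.$$

*Case 1. $k=1$.* Let $B=\operatorname{diag}(2,\frac12,\dots,\frac12)$. Then $\phi(\{1\})=\frac12$, and $\phi\ge2$ otherwise. So (7) holds, and $M_{11}>0$.

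*Case 2. $k=2$, $n\ge3$.* Let
$$B=\begin{bmatrix}\frac12&2\\0&\frac12\end{bmatrix}\oplus\tfrac16 I,$$
where the identity block has order $n-3$. Then $\phi(\{1,2\})=-4$, and $\phi\ge2$ otherwise. So (7) holds, and $M_{12}M_{21}<0$.

*Case 3. $k=n=3$.* Take Murty's matrix $M=2ee^T-3I$ [15]. Its principal minors of orders one, two and three are $-1$, $-3$ and $27$. So (7) holds, and $M_{12}M_{23}M_{31}>0$.

In each case the last inequality shows that $\emptyset$ is not enclosing. These strict inequalities survive a small perturbation making $M$ generic. Condition (c) of Theorem 4 then fails for $\varepsilon=-1$ at $\emptyset$. It fails for $\varepsilon=1$ at $\{n\}$, since $p_{\{n\}}$ and $p_{\{1,n\}}$ are both negative. Hence $M$ is not $K^\pm$. $\square$

For $n\ge4$, the largest dispensable family is therefore a largest binary single-error-correcting code of length $n$. By the Hamming bound it has at most $2^n/(n+1)$ members, with equality when $n+1$ is a power of two [11].

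A matrix has only $n^2$ entries, so it is not evident that so many isolated minors can actually be negative. The last theorem attains half the Hamming bound in every dimension $n\ge4$. It uses checksum codes of the type introduced by Levenshtein [10], and a trigonometric variant of Schur's Pfaffian identity. Okada [17] gives a more general elliptic identity.

**Theorem 7.** *Let $n\ge4$ and $1\le c\le2n$, and put*
$$\mathcal C_c=\Big\{\alpha\subset[n]\ \Big|\ \sum_{j\in\alpha}j\equiv c\pmod{2n+1}\Big\}.$$
*There is a real matrix with $p_\alpha<0$ for $\alpha\in\mathcal C_c$ and $p_\alpha>0$ otherwise. Every matrix with these signs is completely K. For some $c$, $|\mathcal C_c|\ge2^n/(2n+2)$.*

**Proof.** Changing one or two elements of $\alpha$ changes its sum by a nonzero integer of absolute value less than $2n+1$. So distinct members of any residue class, including $\mathcal C_0$, are at distance at least three. The second assertion follows from Theorem 6. Since $|\mathcal C_0|\le2^n/(n+1)$, averaging over the other $2n$ classes gives the third.

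For the construction put $x_j=j\pi/(2n+1)$, $0\le j\le n$. Define skew-symmetric matrices $S$ and $T$, indexed by $0,\dots,n$, with off-diagonal entries
$$S_{jk}=\frac{\sin(x_j-x_k)}{\sin(x_j+x_k)}=\frac{\tan x_j-\tan x_k}{\tan x_j+\tan x_k},\qquad T_{jk}=S_{jk}\cos(x_j+x_k)+\lambda\sin(x_j-x_k).$$
Schur's identity states that the Pfaffian of a skew-symmetric matrix of even order with off-diagonal entries $(t_j-t_k)/(t_j+t_k)$ is the product of its entries above the diagonal; see [17]. Thus $\operatorname{Pf}S_{\beta\beta}\ne0$ for every $\beta$ of even size.

The coefficient of $\lambda$ in $T$ has rank two, so $\operatorname{Pf}T_{\beta\beta}$ is affine in $\lambda$. At $\lambda=\pm\mathrm i$ we have $T_{jk}=\exp(\pm\mathrm ix_j)\,S_{jk}\exp(\pm\mathrm ix_k)$. Writing $x(\beta)=\sum_{j\in\beta}x_j$ and interpolating, we obtain
$$\operatorname{Pf}T_{\beta\beta}=\big(\cos x(\beta)+\lambda\sin x(\beta)\big)\operatorname{Pf}S_{\beta\beta}.$$
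Choose $\lambda=-\cot(c\pi/(2n+1))$. This Pfaffian then vanishes iff $\sum_{j\in\beta}j\equiv c\pmod{2n+1}$.

Separate index 0 from the others, and write
$$T=\begin{bmatrix}0&v^T\\-v&U\end{bmatrix},\qquad M'=U+vv^T.$$
For $\alpha\subset[n]$ and $\alpha_0=\alpha\cup\{0\}$,
$$p_\alpha(M')=\det\begin{bmatrix}1&v_\alpha^T\\-v_\alpha&U_{\alpha\alpha}\end{bmatrix}=\det T_{\alpha\alpha}+\det T_{\alpha_0\alpha_0}.$$
One summand is a skew-symmetric determinant of odd order, hence zero. The other is the square of one of the Pfaffians above. Therefore $p_\alpha(M')\ge0$, with equality exactly on $\mathcal C_c$.

Finally let $M=M'-\eta I$ with $\eta>0$ small. The positive minors stay positive. If $\alpha\in\mathcal C_c$, then $\alpha\ne\emptyset$ and no set $\alpha\setminus\{j\}$, $j\in\alpha$, belongs to $\mathcal C_c$. Hence
$$p_\alpha(M)=-\eta\sum_{j\in\alpha}p_{\alpha\setminus\{j\}}(M')+O(\eta^2)<0.\qquad\square$$

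One may also prescribe a strict sign for every principal minor, rather than leave some minors free. Let $n\ge4$, and suppose the prescribed pattern is realizable. If it forces the K-property, then Theorem 4, applied to a generic realization, shows that the sets of one sign are at mutual distance at least two. Distance at least three is sufficient by Theorem 6. The proof of that theorem also shows that a pattern with just two exceptional sets, at distance two, does not force the property. We have not determined whether a larger pattern of minimum distance two can do so.
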